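# ROUGH CENSORING IDENTIFIES AN UNKNOWN ARCHIMEDEAN COPULA IN FIXED DESIGN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider right censored responses at fixed covariate values, where survival and censoring times are joined by an unknown smooth Archimedean copula that does not depend on the covariate. Both margins are nonparametric, both have positive densities, and both may vary with the covariate. The survival density has Hölder smoothness $\beta\ge1$ in the covariate. We show that a survival probability is identified if and only if the censoring distribution fails to have that smoothness at every relevant level of the probability of being at risk. This condition holds for a residual set of censoring densities. Under known bounds on the model, we construct a confidence interval that is valid with or without identification. When censoring has exact regularity $\alpha<\beta$, either somewhere or on a positive fraction of the design, we determine the minimax exponents for the survival probability and for the dependence. For $\alpha\ge1/4$, one procedure attains all these exponents up to an arbitrarily small loss, and gives a test of independent censoring that is optimal in the same sense.

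*Key words and phrases:* Copula-graphic estimator, cross ratio, dependent censoring, fixed design, identifiability, minimax rate, nonparametric regression.

## 1. Introduction

Let $0<x_1<\cdots<x_n\le1$ be fixed design points. To each covariate value $x$ belong a survival time $Y_x$ and a censoring time $C_x$, with distribution functions $F_x=1-\bar F_x$ and $G_x=1-\bar G_x$. The pairs at different design points are independent. We observe
$$T_i=\min(Y_{x_i},C_{x_i}),\qquad \delta_i=I(Y_{x_i}\le C_{x_i}),$$
except that follow-up ends at a time $\tau$: if $T_i>\tau$, only this fact is recorded. We describe the dependence by an unknown copula $\mathcal C$, the same for all $x$:
$$P(Y_x>t,\ C_x>t')=\mathcal C(\bar F_x(t),\bar G_x(t')). \tag{1.1}$$

Van Keilegom and Veraverbeke (1997) developed inference at the rate $n^{-2/5}$ for the estimator of $F_x(t)$ due to Beran (1981). They assume that $Y_x$ and $C_x$ are independent. They also impose their smoothness conditions on the observed law, so that censoring is as smooth in $x$ as survival. Since Tsiatis (1975), independence has been regarded as an assumption that nonparametric data cannot check. We show that, in regression, it is the second assumption that makes the first one uncheckable.

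The reason is simple. Suppose that censoring changes with $x$ faster than survival can. Then neighbouring design points have almost the same survival law, but lose different proportions of their subjects. Under independence, those who remain have almost the same hazard. Under dependence, the irregularities of the censoring reappear in that hazard, in a proportion that measures the dependence.

For a known copula, $F_x$ can be estimated by the copula-graphic method of Zheng and Klein (1995) and Rivest and Wells (2001). Braekers and Veraverbeke (2005) extended it to fixed designs. Unknown dependence has been identified through structure in the margins (Heckman and Honoré (1989), Czado and Van Keilegom (2023), Deresa and Van Keilegom (2024)), or through covariates known to be absent from one margin (Hiabu *et al.* (2025)). The closest work is Tedesco (2026), who identifies Archimedean models nonparametrically from one excluded covariate. Here there is a single covariate, it may act on both margins, and neither margin has a parametric or semiparametric form.

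Using a lack of smoothness as an instrument is familiar from regression discontinuity and kink designs (Hahn *et al.* (2001), Card *et al.* (2015)). A related separation of scales appears in spatial confounding (Paciorek (2010)). In our setting the censoring law is continuous in $x$, it is itself unobserved, and the location of its irregularities is unknown.

Section 2 gives a necessary and sufficient condition for identification with an Archimedean copula (Theorem 2.1). It also shows that, for a general smooth copula, rough censoring still identifies the local dependence and, if it is rough everywhere, the slopes of the conditional quantile curves (Theorem 2.2). In Section 3 we construct confidence sets whose validity does not require identification.

Sections 4 and 5 treat censoring of exact regularity $\alpha<\beta$, either somewhere ($s=0$) or on a positive fraction of the design ($s=1$, with $\alpha$ not an integer). Over the bounded classes defined there, the minimax exponent for the dependence is
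$$\gamma=\frac{\beta-\alpha}{\max\{2\beta+1-s,\ \alpha+\beta+\frac12,\ \beta/(2\alpha)\}}, \tag{1.2}$$
and that for $F_x(t)$ is $\min\{\gamma,\beta/(2\beta+1)\}$. For $\beta=2$, a single kink in the censoring law gives the exponent $1/5$. For $\beta=2$, $s=1$ and $1/4\le\alpha\le2/5$, the exponent for $F_x(t)$ is $2/5$, as if independence were known to hold. Three auxiliary lemmas are collected in the Appendix.

## 2. The copula model and its identification

For $\alpha>0$, let $\|u\|_\alpha$ be the Hölder norm on $[0,1]$. For integer $\alpha$ it controls the Lipschitz constant of the derivative of order $\alpha-1$. For a function $u_x(t)$ we take this norm in $x$ and then the supremum over $t\in[0,\tau]$. We use the standard facts that products and composition with a smooth $\Phi$ are Lipschitz on bounded sets for these norms, and that $\|\Phi(u)\|_\alpha\le C(1+\|u\|_\alpha)$ for uniformly bounded $u$. Throughout, $\beta\ge1$ and $k$ is the largest integer strictly below $\beta$.

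**(C1)** $\mathcal C(u,v)=\phi^{-1}(\phi(u)+\phi(v))$ with $\phi(w)=\int_w^1\psi$. Here $\psi$ is infinitely differentiable on $(0,1]$, $\psi(1)=1$, $\psi'<0$ and $\phi(0+)=\infty$.

**(C2)** $F_x$ and $G_x$ have densities $f_x(t)$ and $g_x(t)$ that are positive and continuous on $[0,1]\times[0,\tau]$. Moreover $F_x(\tau)<1$, $G_x(\tau)<1$ and $\|f\|_\beta<\infty$.

Condition (C1) covers independence, where $\psi(w)=1/w$, as well as the Frank copulas and the positively dependent Clayton copulas. It excludes the other Gumbel copulas, whose generators have derivative zero at 1. We measure dependence by the cross ratio $\theta(w)=-w\psi'(w)/\psi(w)$ of Oakes (1989). It determines $\psi$ and equals 1 under independence.

Let $S_x(t)=P(\min(Y_x,C_x)>t)$, and let $h^u_x$ and $h^c_x$ be the subdensities of the uncensored and censored observations. Put $A=\phi(\bar F)$ and $a=\partial_tA=\psi(\bar F)f$. From (1.1),
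$$\phi(S)=A+\phi(\bar G),\qquad h^u=a/\psi(S),\qquad h^c=-\partial_tS-h^u. \tag{2.1}$$

Conversely, take a triple $(\psi,S,a)$ with $\psi$ as in (C1), $S>0$, $S_x(0)=1$ and $\|a\|_\beta<\infty$. Suppose that $h^u$ and $h^c$ in (2.1) are positive and continuous. Then
$$A_x(t)=\int_0^ta_x,\qquad \bar F=\phi^{-1}(A),\qquad \bar G=\phi^{-1}(\phi(S)-A) \tag{2.2}$$
define a model satisfying (C1) and (C2) with these subdensities.

A quantity is *identified* at a given model if it has the same value in every model satisfying (C1) and (C2) with the same $h^u$ and $h^c$. Call $(x,t)$ *regular* if it has a relative neighbourhood $U\times V$ such that the functions $G_\cdot(t')$, $t'\in V$, have bounded Hölder norms of order $\beta$ on $U$. The other points form a compact set $\Sigma$. Its set of levels,
$$\mathcal L=\{S_x(t):(x,t)\in\Sigma\},$$
is also compact.

**THEOREM 2.1.** *Assume* (C1) *and* (C2).

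(a) *For $0<w<1$, $\theta(w)$ is identified if and only if $w\in\mathcal L$.*

(b) *For $0<t\le\tau$, $F_x(t)$ is identified if and only if $[S_x(t),1]\subset\mathcal L$.*

PROOF. Mark a second model with the same observed law by a tilde, and put $e=\tilde\psi/\psi$. By (2.1), $e(S)=\tilde a/a$, so $\|e(S)\|_\beta<\infty$.

If $e'(S_x(t))\ne0$, then $e$ has a smooth local inverse. Hence $S$ has bounded Hölder norm of order $\beta$ near $(x,t)$, and by (2.2) the point is regular. Thus $e'=0$ on $\mathcal L$. Since
$$\tilde\theta(w)-\theta(w)=-we'(w)/e(w), \tag{2.3}$$
this proves sufficiency in (a). If $[S_x(t),1]\subset\mathcal L$, then $e=1$ on this interval, which contains $\bar F_x(t)$. Therefore $\tilde A_x(t)=A_x(t)$ and $\tilde F_x(t)=F_x(t)$.

For necessity, let $\chi\ge0$ be smooth with compact support in $(0,1)\setminus\mathcal L$. The function $\chi(S)$ vanishes near each point of $\Sigma$. It has bounded Hölder norm of order $\beta$ near each regular point. By compactness, $\|\chi(S)\|_\beta<\infty$.

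Put $e=1+\varepsilon\chi$. For small $\varepsilon>0$, the triple $(e\psi,S,e(S)a)$ defines a model with the same observed law. Choosing $\chi'(w)\ne0$ proves necessity in (a).

If the inclusion in (b) fails, choose $\chi\not\equiv0$ supported in an interval of $(S_x(t),1)\setminus\mathcal L$ that does not contain $\bar F_x(t)$. A change of variable gives
$$\tilde A_x(t)-\tilde\phi(\bar F_x(t))=\varepsilon\int\chi(w)\psi(w)\{\pi(w)-I(w>\bar F_x(t))\}\,dw,$$
where $\pi(S_x(\cdot))=h_x^u/(h_x^u+h_x^c)\in(0,1)$. The factor in braces has a constant strict sign on the support of $\chi$. Hence $\tilde F_x(t)\ne F_x(t)$. ∎

If censoring is as smooth as survival, then $\Sigma$ is empty and none of these quantities is identified. In the sense of Baire category, this case is exceptional.

**COROLLARY 2.1.** *Let $0\le\alpha<\beta$, where $\|\cdot\|_0$ is the supremum norm. Among the censoring densities allowed by* (C2) *with $\|g\|_\alpha<\infty$, there is a set, residual for this norm, on which $\Sigma=[0,1]\times[0,\tau]$. For such $g$, and any $\psi$ and $f$ satisfying* (C1) *and* (C2), *$F$ is identified on the whole rectangle.*

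PROOF. These densities form an open subset of the Banach space of continuous $g$ with $\|g\|_\alpha<\infty$. Fix a rational rectangle $U\times V$ and an integer $N$. Consider the $g$ for which the Hölder norms of order $\beta$ of $G_\cdot(t)$ on $U$, $t\in V$, are at most $N$. This set is closed. Its linear span omits $(x-y)_+^{\alpha'}$ for $y$ interior to $U$ and $\alpha<\alpha'<\beta$, so it is nowhere dense. Outside the union of these countably many sets, no point is regular. Now apply Theorem 2.1(b). ∎

Part of the conclusion survives without the Archimedean form. Shih *et al.* (2026) identify ratios of the effects of two covariates. Part (b) below identifies the effect of a single covariate on the time scale, because $-\partial_xF_x(t)/f_x(t)$ is the slope of the conditional quantile curve through $(x,t)$.

**THEOREM 2.2.** *Let $\beta>1$. Consider the models* (1.1) *satisfying* (C2) *in which $f$ is Hölder of order $\beta$ jointly in $(x,t)$, and $\mathcal C$ is any copula that is infinitely differentiable with positive density on $(0,1]^2$. Within this class:*

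(a) *The cross ratio $\mathcal C\mathcal C_{12}/(\mathcal C_1\mathcal C_2)$ at $(\bar F_x(t),\bar G_x(t))$ is identified for every $(x,t)\in\Sigma$ with $0<x<1$ and $0<t<\tau$.*

(b) *If $\Sigma=[0,1]\times[0,\tau]$, then $\partial_xF/f$ is identified everywhere.*

PROOF. The partial derivatives $\mathcal C_1$ and $\mathcal C_2$ are positive. For $0<w\le u\le1$, let $v(u,w)$ solve $\mathcal C(u,v)=w$, and put
$$\Gamma(u,w)=\mathcal C_1(u,v(u,w)),\qquad \Xi(x,t,w)=f_x(t)\Gamma(\bar F_x(t),w).$$
Then $h^u_x(t)=\Xi(x,t,S_x(t))$, and the cross ratio equals $w\,\partial_w\Xi/\Xi$ at $w=S_x(t)$. For two models with the same observed law, $E=\Xi-\tilde\Xi$ vanishes on the graph of $S$. It is Hölder of order $\beta$ near each interior point of that graph.

(a) If $\partial_wE\ne0$ at such a point, the implicit function theorem shows that $S$ is locally Hölder of order $\beta$. The same then holds for $\bar G=v(\bar F,S)$. Hence $\partial_wE=0$ above the interior points of the rectangle that lie in $\Sigma$.

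(b) Now $\partial_wE=0$ on the whole interior of the graph. Differentiating $E(x,t,S_x(t))=0$ in $t$ gives $\partial_tE=0$ there.

Suppose that $\partial_xE\ne0$ at one of these points, and fix its $t$. Locally the zeros of $E$ form a differentiable curve $x=X(w)$, so that $x=X(S_x(t))$ for $x$ in an interval $U$. But $X'=-\partial_wE/\partial_xE$ vanishes on the interval $\{S_x(t):x\in U\}$. Then $X$ is constant there, a contradiction. So $\Xi$ and its gradient are identified along the graph.

Put $\nu=\partial_xF/f$. Since $\nu\Xi=(\partial_xF)\Gamma(\bar F,w)$, we have $\partial_t(\nu\Xi)=\partial_x\Xi$ at fixed $w$. Evaluating on the graph gives
$$\partial_t\nu=\frac{\partial_x\Xi}{\Xi}-\frac{\partial_t\Xi}{\Xi}\,\nu,\qquad \nu_x(0)=0.$$
For each $x\in(0,1)$ this is a linear differential equation with identified coefficients, continuous on $[0,\tau]$. Its solution is unique, and continuity covers $x=0$ and $x=1$. ∎

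## 3. The resampling procedure and the confidence sets

We return to (C1) and fix a target $(x_*,t_*)$ with $0<t_*<\tau$. We also fix $\alpha_0\in(0,1/4]$ and positive constants $w_0,M,M_0,M_1,\ldots$

**(C3)** With $x_0=0$, the numbers $n(x_i-x_{i-1})$ are bounded away from $0$ and $\infty$, and $1-x_n=O(n^{-1})$.

**(C4)** $M^{-1}\le f,g\le M$, $\|f\|_\beta\le M$, $\|g\|_{\alpha_0}\le M$ and $S\ge w_0$. For every $i\ge0$, $|\psi^{(i)}|\le M_i$ on $[w_0,1]$.

Let $\mathcal P$ be the class of models satisfying (C1), (C2) and (C4). Let $\Psi$ be the set of functions $\psi$ allowed by (C1) and the last part of (C4). From now on, $c$ and $C$ denote positive constants that depend neither on $n$ nor on the model in the class considered. By (2.1), the functions $a$, $h^u$ and $h^c$ lie between $c$ and $C$.

By (2.1), $\psi(S)h^u$ is smooth in $x$ for the true $\psi$. We reject a candidate $\tilde\psi$ when the local oscillations of $\tilde\psi(S)h^u$ are correlated with those of $S$. Inverting such tests goes back to Anderson and Rubin (1949). Estimating the instrument from separate observations follows Angrist and Krueger (1995).

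*Block variables.* Choose $\eta\in(0,1/4)$ and put
$$\ell=\lceil n^\eta\rceil,\qquad \lambda=1/\ell,\qquad \Lambda=\ell^5,\qquad q=\lceil1/\eta\rceil.$$
Divide the observations into consecutive blocks of size $\ell$, discarding any remainder. Block $b$ is assigned the interval $B_b=(x_{(b-1)\ell},x_{b\ell}]$, and the last interval is extended to 1.

Independently in each block, resample without replacement to obtain $(T_1^*,\delta_1^*),\ldots,(T_\ell^*,\delta_\ell^*)$. Let $\hat S$ be the maximum of $w_0$ and the empirical survival function of $T^*_{q+4},\ldots,T^*_\ell$. For $t\le\tau$ and an interval $J\subset[0,\tau]$, define
$$V_b(t)=I(T_1^*>t),\qquad V_b'(t)=I(T_2^*>t),$$
$$W_b(\tilde\psi,J)=I(T_3^*\in J,\delta_3^*=1)\sum_{l=0}^q\frac{\tilde\psi^{(l)}(\hat S(T_3^*))}{l!}\prod_{i=1}^l\{I(T^*_{3+i}>T_3^*)-\hat S(T_3^*)\}.$$
These variables are uniformly bounded for $\tilde\psi\in\Psi$. The sum is the usual Taylor device for reducing the bias in estimating a smooth functional (see Nemirovski (2000)).

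*Weights.* A *window* is an interval $I=[ir/2,\,ir/2+r]\subset[0,1]$, where $i$ is an integer and $r$ is a power of $1/2$. Let $K_j$ be the Legendre polynomial of degree $j>k$, transferred to $I$ and normalized by $\sup_I|K_j|=1$. Suppressing $j$ in the notation, put
$$D_Iu=\frac1r\int_IK_ju,\qquad k_{Ib}=\frac1r\int_{I\cap B_b}K_j.$$
The functional $D_I$ annihilates polynomials of degree at most $k$. The $k_{Ib}$ are Gasser–Müller weights, with $\sum_b|k_{Ib}|\le1$ and $\sum_bk_{Ib}^2\le C\ell/(nr)$. If each $u_b$ is an average of values of $u$ on $B_b$, then
$$\Big|\sum_bk_{Ib}u_b-D_Iu\Big|\le\max_{b:\,B_b\cap I\ne\emptyset}\ \sup_{x,y\in B_b}|u(x)-u(y)|. \tag{3.1}$$

*Cells.* Let $\rho$ be the largest power of $1/2$ not exceeding $\lambda^{2/\alpha_0}$. We use the window lengths satisfying $n^{-2\alpha_0/\beta}\le r\le\rho/8$. A *group* consists of all windows of one length whose index $i$ has a given residue modulo 4, and whose left endpoint lies in a given half-open dyadic interval of length $\rho$. A *cell* consists of:

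- a set $\mathcal I$ that is either a single window or a group;
- a degree $j$ with $k<j\le\log n$;
- one of the intervals $J=(t,t+\rho\tau]$ that partition $(0,\tau]$.

For a cell with $m$ windows of length $r$, put
$$\sigma=(nr)^{-1/2},\qquad v=(nrm)^{-1/2},\qquad \langle z,z'\rangle=\frac1m\sum_{I\in\mathcal I}z_Iz_I',\qquad |z|^2=\langle z,z\rangle.$$
Let $\hat Z_I$, $\hat Z'_I$ and $\hat R_I(\tilde\psi)$ be the sums of $V_b(t)$, $V'_b(t)$ and $W_b(\tilde\psi,J)$ with weights $k_{Ib}$. Set $\hat U(\tilde\psi)=\langle\hat Z,\hat R(\tilde\psi)\rangle$ and $\hat Q=\langle\hat Z,\hat Z'\rangle$.

*Confidence sets.* Let $\hat\Psi_n$ be the set of $\tilde\psi\in\Psi$ such that, in every cell,
$$|\hat U(\tilde\psi)|\le\Lambda^3\{(r^\beta+v)|\hat Q|^{1/2}+r^{2\beta}+v\sigma\}. \tag{3.2}$$

Put $h_n=n^{-1/(2\beta+1)}$ and $b_n=h_n^\beta+n^{-2\alpha_0}$. Take an interval $I_*\subset[0,1]$ of length $h_n$ containing $x_*$. Let $K_*$ be the polynomial of degree at most $k$ with $h_n^{-1}\int_{I_*}K_*P=P(x_*)$ for all polynomials $P$ of degree at most $k$. It is bounded by a constant on $I_*$. Define
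$$\hat A(\tilde\psi)=\sum_b\Big(\frac1{h_n}\int_{I_*\cap B_b}K_*\Big)W_b(\tilde\psi,(0,t_*]).$$
The interval $\hat{\mathcal F}_n$ is the convex hull of the numbers $1-u$, $u\in[w_0,1]$, such that
$$|\tilde\phi(u)-\hat A(\tilde\psi)|\le\Lambda b_n\quad\text{for some }\tilde\psi\in\hat\Psi_n. \tag{3.3}$$
The thresholds are chosen to give the correct exponents. They are not calibrated for moderate samples.

**THEOREM 3.1.** *Assume* (C3). *For all sufficiently large $n$ and every model in $\mathcal P$,*
$$P\big(\psi\in\hat\Psi_n\ \text{and}\ F_{x_*}(t_*)\in\hat{\mathcal F}_n\big)\ge1-n^{-2}.$$

PROOF. Write $z_I=E\hat Z_I=E\hat Z_I'$ and $\mu_I(\tilde\psi)=E\hat R_I(\tilde\psi)$. We work on the event of Lemma 3.1 below.

For the true $\psi$, the function $R$ of Lemma A.1 is $\int_Ja$, so $\|R\|_\beta\le C$. That lemma and (3.1) give
$$|\mu_I(\psi)|\le C(r^\beta+\ell/n+\ell^3n^{-2\alpha_0})\le\Lambda r^\beta.$$
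By (3.4),
$$|\hat U(\psi)|\le\Lambda(r^\beta+v)|z|+\Lambda^2vr^\beta+\Lambda v\sigma.$$
Insert (3.5), and use $v\le\sqrt{v\sigma}$ and $r^\beta\sqrt{v\sigma}\le r^{2\beta}+v\sigma$. This gives (3.2) with $C\Lambda^2$ in place of $\Lambda^3$. Hence $\psi\in\hat\Psi_n$ for large $n$.

The same bias calculation gives $|E\hat A(\psi)-A_{x_*}(t_*)|\le C\ell^3b_n$. Together with (3.6), this shows that $u=\bar F_{x_*}(t_*)$ satisfies (3.3). ∎

**LEMMA 3.1.** *Assume* (C1)–(C4). *For large $n$ there is an event $\mathcal E_n$, of probability at least $1-n^{-2}$, on which the following hold for all cells and all $\tilde\psi\in\Psi$:*
$$|\hat U(\tilde\psi)-\langle z,\mu(\tilde\psi)\rangle|\le\Lambda v\{|z|+|\mu(\tilde\psi)|+\sigma\}, \tag{3.4}$$
$$|z|^2\le2|\hat Q|+4\Lambda^2v\sigma,\qquad |\hat Q|\le2|z|^2+4\Lambda^2v\sigma, \tag{3.5}$$
$$|\hat A(\tilde\psi)-E\hat A(\tilde\psi)|\le C\ell h_n^\beta. \tag{3.6}$$

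PROOF. Fix a cell and $\tilde\psi$, and write $\hat Z=z+\zeta$ and $\hat R=\mu+\zeta'$. Distinct windows in a group are at least $r\ge n^{-1/2}$ apart, so no block meets two of them. The pairs $(\zeta_I,\zeta_I')$ are therefore independent.

By Hoeffding's lemma, $\zeta_I$ and $\zeta_I'$ are sub-Gaussian with variance factor $C\ell\sigma^2$. Their product has sub-exponential norm at most $C\ell\sigma^2$. By Lemma A.1 and $n^{-2\alpha_0}\le r^\beta\le m^{-1/2}$,
$$|E\zeta_I\zeta_I'|\le C\ell^4\sigma^2n^{-2\alpha_0}\le C\ell^4v\sigma.$$
Apply the inequalities of Hoeffding and Bernstein (Vershynin (2018), Chapter 2). Outside an event of probability $6e^{-\ell}$,
$$|\langle z,\zeta'\rangle|\le C\ell v|z|,\qquad |\langle\zeta,\mu\rangle|\le C\ell v|\mu|,\qquad |\langle\zeta,\zeta'\rangle|\le C\ell^4v\sigma.$$
This gives (3.4). With $\hat Z'$ in place of $\hat R$, the same argument gives
$$\big|\hat Q-|z|^2\big|\le\Lambda v(|z|+\sigma)\le\tfrac12|z|^2+2\Lambda^2v\sigma,$$
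and hence (3.5). Hoeffding's inequality gives (3.6) outside an event of probability $2e^{-\ell}$.

It remains to make the bounds uniform. The number of cells is polynomial in $n$. For every integer $i\ge1$, the set $\Psi$ is bounded in $C^{q+i}[w_0,1]$. It therefore has an $n^{-2}$-net in $C^q[w_0,1]$ whose cardinality has logarithm $O(n^{2/i})$ (Kolmogorov and Tikhomirov (1959)). This is $o(\ell)$ for large $i$, so a union bound covers all cells and all points of the net. Passing from the net to $\Psi$ changes $\hat R_I$, $\hat A$ and their means by $O(n^{-2})$, which is negligible. ∎

## 4. Rates of convergence

Rates require a quantitative form of the condition in Theorem 2.1(b). Ours is of the same kind as the self-similarity condition of Giné and Nickl (2010).

Let $\alpha_0\le\alpha<\beta$, $s\in\{0,1\}$, $c_*>0$ and $w_*=S_{x_*}(t_*)$. Write $\operatorname{dist}_I(u)$ for the uniform distance on $I$ from $u$ to the polynomials of degree at most $k$. A window $I$ of length $r$ is *rough at level $w$* if there is $(y,t)\in I\times(0,\tau]$ with
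$$S_y(t)=w\qquad\text{and}\qquad \operatorname{dist}_I(G_\cdot(t))\ge c_*\,t\,r^\alpha.$$

**(C5)** $\|g\|_\alpha\le M$. For every $w\in[w_*,1)$ and every window length $r\le c_*$, at least $c_*r^{-s}$ windows of length $r$ are rough at level $w$.

Let $\mathcal P(\alpha,s)$ be the class of models in $\mathcal P$ that satisfy (C5). A kink at one unknown covariate value, present at all times, corresponds to $\alpha=1$ and $s=0$. Put
$$p=\max\Big\{2\beta+1-s,\ \alpha+\beta+\tfrac12,\ \frac{\beta}{2\alpha_0}\Big\},\qquad \gamma_0=\frac{\beta-\alpha}{p}.$$
If $\alpha_0=\min(\alpha,1/4)$, then $\gamma_0$ equals the exponent $\gamma$ of (1.2).

**THEOREM 4.1.** *Assume* (C3) *and let $\eta_0>0$. There is a choice of $\eta$, depending only on $\eta_0$, $\alpha_0$ and $\beta$, with the following property. For each $\alpha$, $s$ and $c_*$, all sufficiently large $n$, and every model in $\mathcal P(\alpha,s)$, with probability at least $1-n^{-2}$,*
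$$\sup_{\tilde\psi\in\hat\Psi_n}\ \sup_{w_*\le w\le1}|\tilde\theta(w)-\theta(w)|\le Cn^{\eta_0-\gamma_0}, \tag{4.1}$$
$$\operatorname{length}(\hat{\mathcal F}_n)\le Cn^{\eta_0-\min\{\gamma_0,\,\beta/(2\beta+1)\}}. \tag{4.2}$$

By Theorem 3.1, any point of $\hat{\mathcal F}_n$ estimates $F_{x_*}(t_*)$ at the rate (4.2). If $\Psi$ contains $w\mapsto1/w$, we may reject independent censoring when $\hat\Psi_n$ does not contain it. The level of this test over the independent models in $\mathcal P$ tends to 0. Its power tends to 1 over the models in $\mathcal P(\alpha,s)$ for which $\sup_{[w_*,1]}|\theta-1|$ exceeds the bound in (4.1). The procedure does not use $\alpha$, $s$ or $c_*$, so the choice $\alpha_0=1/4$ serves for all $\alpha\ge1/4$.

PROOF. We may assume $\gamma_0>\eta_0$, since otherwise both bounds are trivial. The argument is deterministic on $\mathcal E_n$. Write $u\preceq u'$ if $u\le C\ell^Ku'$, where $K$ depends only on $\alpha_0$.

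Let $r$ be the power of $1/2$ in $[n^{-1/p},2n^{-1/p})$. Then $r^{\beta-\alpha}\le Cn^{-\eta_0}$, and $p$ is bounded in terms of $\alpha_0$ and $\beta$. Only finitely many exponents $K$ occur below. We can therefore fix $\eta$ so small that:

- the length $r$ is used in the procedure;
- $\ell^K=O(n^{\eta_0})$ for all these $K$;
- every quantity below that is $\preceq r^{\alpha_0/2}+r^{\beta-\alpha}+h_n^{\alpha_0}$ is $o(\lambda)$.

Fix $\tilde\psi\in\hat\Psi_n$ and put
$$e=\tilde\psi/\psi,\qquad \mathcal W=[\max(w_0,w_*-\lambda),1],$$
$$N_1=\sup_{\mathcal W}|e'|,\qquad N=N_1+\sup_{\mathcal W}|e''|.$$
Since $\psi\ge1$, each derivative of $e$ is bounded by a constant on $[w_0,1]$. Fix a level $w\in[w_*+\lambda,1-\lambda]$.

*Step 1: a cell in which $S$ oscillates.* Let $I$ be a window of length $r$ that is rough at level $w$, with associated point $(y_I,t_I)$. Since $1-w\le Ct_I$, we have $t_I\ge c\lambda$. By Lemma A.3, $|D_IG_\cdot(t_I)|\ge c\lambda r^\alpha$ for some degree $j\le j_0$, where $j_0$ is a constant.

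Both $w$ and $\bar G_{y_I}(t_I)$ are at distance at least $c\lambda$ from the ends of $[w_0,1]$. Applying Lemma A.2 to both sides of $\phi(S)=A+\phi(\bar G)$ gives
$$\psi(w)D_IS_\cdot(t_I)=\psi(\bar G_{y_I}(t_I))D_I\bar G_\cdot(t_I)+O(r^\beta+r^{\alpha+\alpha_0}).$$
The remainder is $o(\lambda r^\alpha)$, so
$$|D_IS_\cdot(t_I)|\ge c\lambda r^\alpha. \tag{4.3}$$

If $s=0$, take $\mathcal I=\{I\}$ with this degree. If $s=1$, there are at least $c_*/r$ rough windows and $4/\rho$ groups, each of size $m\asymp\rho/r$. We can thus choose a group $\mathcal I$ and one degree such that (4.3) holds for at least $cm$ of its windows.

On the blocks meeting these windows, $x$ varies by $O(\rho)$. So for each fixed time, $S$ varies by $O(\rho^{\alpha_0})=O(\lambda^2)$. Since $-\partial_tS\ge c$, the times $t_I$ differ from one another by $O(\lambda^2)$. Complete the cell with an interval $J=(t,t+\rho\tau]$ containing one of them. Then $S=w+O(\lambda^2)$ at all times in $J$ on every block meeting a window of $\mathcal I$.

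By (C5) and (2.1), $\|\partial_tS\|_\alpha\le C$. Hence
$$|D_IS_\cdot(t')-D_IS_\cdot(t)|\le C|t'-t|r^\alpha. \tag{4.4}$$
The oscillation of $S$ on a single block is at most $C(\ell/n)^{\min(\alpha,1)}\le C\ell r^{\alpha+\alpha_0}$, because $n^{-1}\le r^{2\beta}$. By (3.1), $z_I=D_IS_\cdot(t)+O(\ell r^{\alpha+\alpha_0})$. Together with (4.3) and (4.4), this gives
$$\max_{I\in\mathcal I}|z_I|\le Cr^\alpha,\qquad |z|\ge c\lambda r^\alpha. \tag{4.5}$$

*Step 2: a bound for $e'(w)$.* Let $R_x=\int_Je(S_x(t'))a_x(t')\,dt'$. Its oscillation on a block meeting $\mathcal I$ is $O(\ell/n+N\ell r^{\alpha+\alpha_0})$. Lemma A.1 and (3.1) give
$$\mu_I(\tilde\psi)=D_IR+O(\ell^3r^\beta+N\ell r^{\alpha+\alpha_0}).$$
Apply Lemma A.2 under the integral, at any point $y\in I$. Then replace $e'(S_y(t'))$ by $e'(w)$, and use (4.4) to replace $D_IS_\cdot(t')$ by $z_I$. We obtain
$$\mu_I(\tilde\psi)=e'(w)a_Iz_I+O(N\rho\lambda^2r^\alpha+\ell^3r^\beta+N\ell r^{\alpha+\alpha_0}), \tag{4.6}$$
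where $a_I=\int_Ja_y\asymp\rho$. In particular, $|\mu(\tilde\psi)|\preceq r^\alpha$.

We have $n^{-1}\le r^p$. If $s=0$, then $v=\sigma\le r^\beta$. If $s=1$, then $v\preceq n^{-1/2}\le r^\beta$ and $v\sigma\preceq n^{-1}r^{-1/2}\le r^{\alpha+\beta}$. In both cases, (3.5) gives $|\hat Q|\preceq r^{2\alpha}$. Then (3.2) and (3.4) yield
$$|\langle z,\mu(\tilde\psi)\rangle|\preceq r^{\alpha+\beta}.$$

Take the inner product of (4.6) with $z$. The leading term has absolute value at least $c\rho|e'(w)||z|^2$. Divide by $\rho|z|^2$ and use (4.5). This gives
$$|e'(w)|\le C\lambda N+C\ell^Kr^{\beta-\alpha}. \tag{4.7}$$

*Step 3: removal of $N$.* Every point of $\mathcal W$ is within $2\lambda$ of a level covered by (4.7). So (4.7) also holds with $N_1$ on the left.

The length of $\mathcal W$ is at least $t_*/M$. Apply Taylor's formula and Markov's inequality for polynomials on subintervals of length $\lambda^{1/2}$. For every integer $i\ge1$, this gives
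$$N\le C_i(\lambda^{-1/2}N_1+\lambda^{i/2}).$$
Choose $i>2/\eta$ and substitute. For large $n$ the term $CC_i\lambda^{1/2}N_1$ can be absorbed on the left. Hence $N_1\preceq r^{\beta-\alpha}\le Cn^{-\gamma_0}$. By (2.3), this proves (4.1).

*Step 4: the interval.* Since $e(1)=1$, we have $|e-1|\le N_1$ on $\mathcal W$. For $t\le t_*$ and $x$ in a block meeting $I_*$, we have $S_x(t)\ge w_*-Ch_n^{\alpha_0}$, so $S_x(t)\in\mathcal W$. Lemma A.1 and (3.6) now give
$$|\hat A(\tilde\psi)-A_{x_*}(t_*)|\le\Lambda b_n+CN_1.$$
Also $|\tilde\phi(\bar F_{x_*}(t_*))-A_{x_*}(t_*)|\le CN_1$. Because $\tilde\psi\ge1$, every $u$ that satisfies (3.3) with this $\tilde\psi$ obeys
$$|u-\bar F_{x_*}(t_*)|\le2\Lambda b_n+CN_1.$$
Since $\gamma_0\le2\alpha_0$, this proves (4.2). ∎

## 5. Optimality of the exponents

Each of the three terms in the denominator of (1.2) comes from a different obstruction. For the second we compare two mixtures, in the manner of Robins *et al.* (2009). The third arises from variation between adjacent design points, which one observation per point cannot resolve. It parallels the effect of a rough mean on variance estimation found by Wang *et al.* (2008).

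**THEOREM 5.1.** *Assume* (C3). *Let $\alpha_0\le\alpha<\beta$, with $\alpha$ not an integer if $s=1$, and let $\gamma$ be as in* (1.2). *Suppose that $w_0$ and $c_*$ are sufficiently small, and then that $M,M_0,M_1,\ldots$ are sufficiently large. There is $c>0$ such that, for all large $n$,*
$$\inf_{\hat F}\sup_{\mathcal P(\alpha,s)}P\big(|\hat F-F_{x_*}(t_*)|\ge cn^{-\min\{\gamma,\,\beta/(2\beta+1)\}}\big)\ge\tfrac13,$$
$$\inf_{\hat\theta}\sup_{\mathcal P(\alpha,s)}P\Big(\sup_{[w_*,1]}|\hat\theta-\theta|\ge cn^{-\gamma}\Big)\ge\tfrac13.$$
*If $\alpha\ge1/4$, consider testing independence against $\sup_{[w_*,1]}|\theta-1|\ge cn^{-\gamma}$ within $\mathcal P(\alpha,s)$. The two maximal error probabilities of any test add up to at least $2/3$.*

PROOF. We first choose a rough profile $\xi$. For $s=0$, let $\xi(x)=(x-\frac12)_+^\alpha$. For $s=1$, let
$$\xi(x)=\sum_{j\ge1}L^{-j\alpha}\sum_{i=0}^{L^j-1}\pm\,\omega(L^jx-i), \tag{5.1}$$
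with arbitrary signs. Here $L$ is a large integer, and $\omega$ is smooth, compactly supported in $(0,1)$, with $\omega(\frac12)=1$.

Fix a smooth $\chi\ge0$, not identically zero, with compact support in $(1/(1+t_*),1)$. For $\vartheta\in\{1,2\}$ and a small fixed $\kappa>0$, put
$$\psi_\vartheta(w)=w^{-\vartheta},\qquad e=1+\varepsilon\chi,\qquad S_x(t)=\exp\{-t(2+\kappa\xi(x))\}.$$
We specify models by triples, as in (2.2). Lemma 5.1(b) below shows that all models used belong to $\mathcal P(\alpha,s)$, provided the constants $c_0$ and $c_2$ introduced below are small.

For $r$ a power of $1/L$, write $\xi=\xi^\circ+\xi^\bullet$ as in Lemma 5.1(a). Define $S^\circ$ like $S$, with $\xi^\circ$ in place of $\xi$, and take $\varepsilon=c_0r^{\beta-\alpha}$. The basic pair of models is
$$\mathsf M_0=(\psi_\vartheta,S,1),\qquad \mathsf M_1=(e\psi_\vartheta,S,e(S^\circ)).$$
Note that $\|e(S^\circ)-1\|_\beta\le C\varepsilon r^{\alpha-\beta}=Cc_0$. For $\vartheta=1$, the model $\mathsf M_0$ has independent censoring.

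By (2.3), the two cross ratios differ by at least $c\varepsilon$ at a fixed point of the support of $\chi$, which lies in $[w_*,1]$. Let $\bar F$ be the value of $\bar F_{x_*}(t_*)$ under $\mathsf M_0$. It is at most $1/(1+t_*)$. With tildes referring to $\mathsf M_1$,
$$\tilde\phi(\bar F)-\tilde A_{x_*}(t_*)=\varepsilon\int\chi(w)\Big\{w^{-\vartheta}-\frac1{(2+\kappa\xi^\circ(x_*))w}\Big\}dw\ge c\varepsilon.$$
So the values of $F_{x_*}(t_*)$ also differ by at least $c\varepsilon$. By Le Cam's method, it suffices to make the laws of the data, or mixtures of them, at most $1/3$ apart in total variation.

Take Lebesgue measure on $[0,\tau]\times\{0,1\}$, together with a unit mass for the outcome $T>\tau$. Under $\mathsf M_1$, the observation at $x$ has a density $\pi(\varepsilon,y,d)$ for this measure, where $y=\kappa\xi^\circ(x)$ and $d=\kappa\xi^\bullet(x)$. Its uncensored part is $S^\vartheta e(S^\circ)/e(S)$. The density under $\mathsf M_0$ is $\pi(0,y,d)$.

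The function $\pi$ is bounded below and has bounded derivatives in $(\varepsilon,y,d)$. It does not depend on $\varepsilon$ when $d=0$. Therefore
$$\pi(\varepsilon,y,d)-\pi(0,y,d)=\varepsilon d\,\pi_1(\varepsilon,y,d), \tag{5.2}$$
where $\pi_1$ is bounded and Lipschitz in $d$.

*Case 1: the maximum in* (1.2) *is $2\beta+1-s$.* Take $\vartheta=1$ and $r\asymp n^{-1/(2\beta+1-s)}$. By (5.2), the sum over the design points of the $\chi^2$-divergences between the two models is at most
$$C\varepsilon^2r^{2\alpha}nr^{1-s}\le Cc_0^2.$$
The divergence of the product laws is at most $\exp(Cc_0^2)-1$, which is small for small $c_0$.

*Case 2: the maximum is $\alpha+\beta+\frac12$.* Then $s=1$ and $\beta-\alpha\le\frac12$. Take $\vartheta=1$ and $r\asymp n^{-1/(\alpha+\beta+1/2)}$, so that $nr\ge1$ and $nr^{1+2\alpha}\le C$.

On each of the $1/r$ intervals $(ir,(i+1)r]$, multiply $\xi^\bullet$ by an independent fair sign, under both models. The resulting profiles are still of the form (5.1). Neither $\psi$ nor $F$ depends on these signs.

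Consider one interval, which contains at most $Cnr$ design points. Write
$$\pi(\varepsilon,y_i,\pm d_i)=\pi(0,y_i,0)(1+u_i^{\varepsilon\pm}).$$
The $u_i^{\varepsilon\pm}$ are $O(r^\alpha)$ and have mean zero under $\pi(0,y_i,0)$. Relative to the product of these reference laws, the mixture has density
$$X_\varepsilon=\frac12\sum_\pm\prod_i(1+u_i^{\varepsilon\pm}).$$

Expand $X_\varepsilon-X_0$ over subsets of the indices. The terms for different subsets are orthogonal. By (5.2), the term for a singleton is $O(\varepsilon r^{2\alpha})$, because the two signs cancel to first order. The term for a subset of size $l\ge2$ is at most $l\varepsilon(Cr^\alpha)^l$ in absolute value. Hence
$$E(X_\varepsilon-X_0)^2\le C\varepsilon^2\Big\{nr^{1+4\alpha}+\sum_{l\ge2}\frac{l^2(Cnr^{1+2\alpha})^l}{l!}\Big\}\le C\varepsilon^2n^2r^{2+4\alpha}.$$
Since $u_i^{0+}+u_i^{0-}=O(r^{2\alpha})$, the inequality of arithmetic and geometric means gives
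$$X_0\ge\prod_i\{(1+u_i^{0+})(1+u_i^{0-})\}^{1/2}\ge(1-Cr^{2\alpha})^{Cnr}\ge c.$$
The sum of the $\chi^2$-divergences over the intervals is thus at most $Cc_0^2n^2r^{2\alpha+2\beta+1}\le Cc_0^2$. We conclude as in Case 1.

Cases 1 and 2 cover all $\alpha\ge1/4$, so the assertion about tests is proved.

*Case 3: the maximum is $\beta/(2\alpha)$, with $\alpha<1/4$.* Take $\vartheta=2$, $r\asymp n^{-2\alpha/\beta}$ and $d_n=c_2n^{-\alpha}$. Multiply the third component of $\mathsf M_1$ by $1+d_n^2t^2$. This changes $F_{x_*}(t_*)$ by $O(d_n^2)=o(\varepsilon)$. The uncensored subdensity becomes $S^2(1+d_n^2\varsigma^2)$, where
$$\varsigma_x(t)^2=t^2+\frac{\varepsilon(1+d_n^2t^2)}{d_n^2}\,\frac{\chi(S^\circ_x(t))-\chi(S_x(t))}{e(S_x(t))}.$$
The second term vanishes for $t$ in a fixed neighbourhood of 0. This term and its derivative in $t$ are $O(c_0/c_2^2)$. If $c_0/c_2^2$ is small, the nonnegative root $\varsigma_x$ therefore exists, vanishes at 0, and has a uniformly bounded continuous derivative.

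Let $\omega_i$ be tent functions with disjoint supports, slopes $O(n)$ and $\omega_i(x_i)=1$. Replace $\mathsf M_0$ by $(\psi_2,\tilde S,1)$, where
$$\tilde S_x(t)=S_x(t)\Big\{1+d_n\sum_{i=1}^n\pm\,\varsigma_{x_i}(t)\omega_i(x)\Big\}$$
and the signs are independent and fair. Then $\|\partial_t(\tilde S-S)\|_\alpha\le Cc_2$.

At $x_i$, the average of $\tilde S$ over the sign is $S$. The average of the uncensored subdensity $\tilde S^2$ is $S^2(1+d_n^2\varsigma^2)$. The mixture therefore gives exactly the same law of the data as the modified $\mathsf M_1$.

Finally, compare $(\psi_1,S,1)$ with $(\psi_1,S,a)$, where
$$a_x(t)=1+c_0h_n^\beta\,\omega\big(\tfrac12+(x-x_*)/h_n\big).$$
The values of $F_{x_*}(t_*)$ differ by at least $cc_0h_n^\beta$. The sum of the $\chi^2$-divergences is at most $Cc_0^2nh_n^{2\beta+1}=Cc_0^2$. This gives the exponent $\beta/(2\beta+1)$ and completes the proof. ∎

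The following lemma supplies the properties of the models used above.

**LEMMA 5.1.** *Under the conditions of Theorem* 5.1, *and for $L$ large, the following hold uniformly in the signs of* (5.1).

(a) *For each power $r$ of $1/L$, we can write $\xi=\xi^\circ+\xi^\bullet$ with $|\xi^\circ|\le C$, $\|\xi^\circ\|_\beta\le Cr^{\alpha-\beta}$ and $|\xi^\bullet|\le Cr^\alpha$. For $s=0$, $\xi^\bullet$ vanishes outside $[\frac12,\frac12+r]$. For $s=1$, it consists of the terms with $L^{-j}\le r$.*

(b) *For $\kappa$ small there is $c_1>0$ such that every triple $(e\psi_\vartheta,\tilde S,a)$ with $\tilde S_x(0)=1$, with $\partial_t\tilde S$ and $a$ continuous, and with*
$$\varepsilon+\|\partial_t(\tilde S-S)\|_\alpha+\|a-1\|_\beta\le c_1,$$
*defines a model in $\mathcal P(\alpha,s)$.*

PROOF. (a) For $s=1$, level $j$ has supremum norm $O(L^{-j\alpha})$ and Hölder norm of order $\beta$ at most $CL^{j(\beta-\alpha)}$. Summing the geometric series gives the bounds.

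For $s=0$, let $\xi^\circ(x)=\xi(x)\omega_0((x-\frac12)/r)$, where $\omega_0$ is smooth, equals 0 on $(-\infty,\frac12]$ and equals 1 on $[1,\infty)$. The function $z_+^\alpha\omega_0(z)$ has finite Hölder seminorm of order $\beta$ on the line. The bounds follow by scaling.

(b) We have $\|\xi\|_\alpha\le C$. For $s=1$ this uses that $\alpha$ is not an integer: split the series for the highest derivative at $L^{-j}\approx|x-x'|$, and sum the two geometric series.

Next we show that $\operatorname{dist}_I(\xi)\ge cr^\alpha$ for at least $r^{-s}$ windows of each length $r$. For $s=0$, scaling shows this for the window centred at $\frac12$.

For $s=1$, consider an interval $[iL^{-j},(i+1)L^{-j}]$. Level $j$ is at distance $cL^{-j\alpha}$ from the polynomials of degree at most $k$, with $c$ independent of $L$. The finer levels contribute at most $CL^{-j\alpha}L^{-\alpha}$. The coarser levels are within $CL^{-j\alpha}L^{-(k+1-\alpha)}$ of such a polynomial. For large $L$, level $j$ dominates. Every window of length $r$ contains such an interval of length at least $r/(2L)$, which proves the claim.

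Under $\mathsf M_0$, with $y=\kappa\xi(x)$, the function $\bar G_x(t)$ equals $\exp\{-t(1+y)\}$ if $\vartheta=1$, and $1/(\exp\{t(2+y)\}-t)$ if $\vartheta=2$. In both cases $G_x(t)/t$ is a smooth function of $(t,y)$. Its derivative in $y$ at $y=0$ is positive on $[0,\tau]$. The remainder after linearizing in $y$ has Hölder norm $O(\kappa^2)$ of order $\alpha$. For small $\kappa$, the windows found above therefore satisfy
$$\operatorname{dist}_I(G_\cdot(t))\ge c\kappa tr^\alpha\qquad\text{for all }t\le\tau. \tag{5.3}$$

For small $\kappa$ and $c_1$, the function $e\psi_\vartheta$ satisfies (C1), and the perturbed subdensities are bounded below. By (2.2), $f$ and $g$ are obtained by integration in $t$ and smooth composition, with $f$ depending only on $(\varepsilon,a)$. The perturbation thus changes $f$ by $O(c_1)$ in $\|\cdot\|_\beta$, and $g$ by $O(c_1)$ in $\|\cdot\|_\alpha$. This gives (C4).

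The left side of (5.3) changes by $O(c_1tr^\alpha)$, so (5.3) persists with a smaller constant if $c_1$ is small relative to $\kappa$. Since $t_*<\tau$, we also have $\tilde S_x(\tau)<\tilde S_{x_*}(t_*)$ for all $x$ when $\kappa$ and $c_1$ are small. Every window then reaches every level in $[w_*,1)$, and (C5) follows. ∎

## Appendix

The first lemma concerns the resampled blocks of Section 3. The other two concern the functionals $D_I$.

**LEMMA A.1.** (Means and covariances of the block variables)
*Assume* (C1)–(C4). *For $\tilde\psi\in\Psi$ and an interval $J\subset[0,\tau]$, put*
$$e=\tilde\psi/\psi,\qquad R_x=\int_Je(S_x(t))a_x(t)\,dt,\qquad \Delta_n=\ell^3n^{-2\alpha_0}.$$
*Then $EV_b(t)$ and $EV_b'(t)$ both equal the block average of $S_{x_i}(t)$. The mean $EW_b(\tilde\psi,J)$ equals the block average of $R_{x_i}$, up to $O(\Delta_n)$. The covariances of $V_b(t)$ with $V'_b(t)$ and with $W_b(\tilde\psi,J)$ are $O(\Delta_n)$. All bounds are uniform.*

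PROOF. The first assertion is immediate. Let $P_1,\ldots,P_\ell$ be the laws of the observations in the block. Let $P^\dagger$ be their average, with survival function $S^\dagger$ and uncensored subdensity $h^\dagger$. The signed measures $P_i-P^\dagger$ sum to zero and have norm at most $d=C(\ell/n)^{\alpha_0}$.

Expand the law of the permuted block in these signed measures. The terms of first order vanish on averaging over the permutation. The remaining nonconstant terms have total norm at most $(1+d)^\ell-1-\ell d$. The law of the permuted block is therefore within $C\ell^2d^2\le C\Delta_n$ of the $\ell$-fold product of $P^\dagger$ in total variation. (If $\ell d>1$, this bound is trivial.)

Under the product law, $V_b$ is independent of $(V_b',W_b)$. This gives the covariance bounds.

Under the same law, condition on $(T_3^*,\delta_3^*)$ and $\hat S$. The conditional mean of the sum in $W_b$ is the Taylor polynomial of $\tilde\psi$ about $\hat S(T_3^*)$, evaluated at $S^\dagger(T_3^*)$. Uniformly in $t$,
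$$E|\hat S(t)-S^\dagger(t)|^{q+1}\le C\ell^{-(q+1)/2}\le Cn^{-1/2}.$$
Hence $EW_b=\int_J\tilde\psi(S^\dagger)h^\dagger+O(\Delta_n)$. A second order expansion shows that $\tilde\psi(S^\dagger)h^\dagger$ differs by $O(d^2)$ from the block average of $\tilde\psi(S_{x_i})h^u_{x_i}$. By (2.1), the latter functions equal $e(S_{x_i})a_{x_i}$. ∎

The next lemma is an elementary local form of the paralinearization formula of Bony (1981).

**LEMMA A.2.** (Linearization on a window)
*Let $\alpha_0\le\alpha<\beta$, $\|u_1\|_\alpha\le C$ and $\|u_2\|_\beta\le C$. Let $I$ be a window of sufficiently small length $r$, and let $y\in I$. Then $|D_Iu_1|\le Cr^\alpha$ and $|D_Iu_2|\le Cr^\beta$.*

*Suppose that $\Phi$ and its derivatives up to order $k+2$ are bounded by a constant within distance $r^{\alpha_0/2}$ of $u_1(y)$, and that $|\Phi'|+|\Phi''|\le N$ there. Then*
$$D_I[\Phi(u_1)u_2]=\Phi'(u_1(y))\,u_2(y)\,D_Iu_1+O(r^\beta+Nr^{\alpha+\alpha_0}).$$

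PROOF. The first two bounds follow by subtracting Taylor polynomials.

Let $P$ be the Taylor polynomial of $u_1$ at $y$, of the largest degree strictly below $\alpha$. On $I$ we have $|u_1-P|\le Cr^\alpha$. Both $u_1$ and $P$ are within $Cr^{\alpha_0}$ of $u_1(y)$, and $|u_2-u_2(y)|\le Cr$. Hence
$$\Phi(u_1)u_2=\Phi(P)u_2+\Phi'(u_1(y))\,u_2(y)\,(u_1-P)+O(Nr^{\alpha+\alpha_0}).$$
The function $\Phi(P)u_2$ has bounded Hölder norm of order $\beta$ on $I$, and $D_IP=0$. Applying $D_I$ gives the result. ∎

**LEMMA A.3.** (Coefficients of a rough window)
*Let $\alpha<\beta$ and $\|g\|_\alpha\le M$. There are $j_0$ and $c>0$, depending only on $\alpha$, $\beta$, $M$ and $c_*$, with the following property. If $t>0$ and $\operatorname{dist}_I(G_\cdot(t))\ge c_*tr^\alpha$ for a window $I$ of length $r$, then $|D_IG_\cdot(t)|\ge ctr^\alpha$ for some degree $j\in(k,j_0]$.*

PROOF. We have $\|G_\cdot(t)\|_\alpha\le Mt$. Subtract the Taylor polynomial at the left endpoint of $I$, divide by $tr^\alpha$, and rescale $I$ to $[0,1]$. The resulting function has Hölder norm of order $\alpha$ at most $CM$. Its distance from the polynomials of degree at most $k$ is at least $c_*$.

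By the Arzelà–Ascoli theorem, the functions with these two properties form a compact subset of $C[0,1]$. Each has a nonzero Legendre coefficient of degree above $k$, and each coefficient is a continuous functional. A finite subcover gives $j_0$ and $c$. ∎
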